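\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Sojourn Time of Peer-to-Peer Queuing Systems with General Job Sizes and Server Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer (P2P) queuing system the servers come and go at random, as the jobs do. The known bounds on its mean sojourn time assume exponential job sizes and server lifetimes, and they can differ by an arbitrarily large factor. This paper treats every stable $M/G/(M/G)$ system: jobs and servers arrive in independent Poisson streams, the servers pool their capacity, and sizes and lifetimes have arbitrary distributions with finite means. In the first part we give explicit integrals that determine the mean workload, and the mean first-come-first-served sojourn time of a job of any given size, up to absolute constant factors. The constants depend neither on the load, nor on the number of servers, nor on the two distributions. In the second part we give a closed form, again up to an absolute factor, for the mean queue length of the $M/M/(M/M)$ system. As an application we show that, for Pareto lifetimes of infinite variance, the heavy-traffic exponent of the workload changes when the spare capacity passes one server.
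\end{abstract}

\section{Introduction}\label{sec:intro}

For a queue with a fixed server, the Pollaczek--Khinchine formula gives the mean delay at every load and for every job size distribution. Much of the practical value of the $M/G/1$ model comes from this formula.

In a P2P system the capacity is supplied by peers, which stay for a random time and then leave. Queuing models of this kind were proposed in \cite{iptps}. Li, Chen, Lee and Li \cite{source} studied their sojourn time. For the $M/M/(M/M)$ system they conjectured that the mean number of jobs satisfies
\begin{equation}\label{eq:old}
\frac{\rho_c}{\rho_s-\rho_c}<E[n_c]<\Big(1+\frac{\mu_c}{\mu_s}\Big)\frac{\rho_c}{\rho_s-\rho_c},
\end{equation}
where $\rho_c$ is the offered load, $\rho_s$ is the mean number of servers, and $\mu_c/\mu_s$ is the mean number of jobs that a server can complete in its life. These bounds were subsequently derived in \cite{zhang}.

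However, (\ref{eq:old}) does not give the order of magnitude of the delay. If peers stay for hours and jobs take seconds, its two sides differ by a factor of thousands. It also needs both distributions to be exponential.

This paper removes both limitations. Let $A(t)$ be the work that arrives, and $C(t)$ the capacity that is offered, in a window of length $t$. These are independent compound Poisson variables with explicit laws. We prove that in every stable $M/G/(M/G)$ system with pooled capacity, the first-come-first-served (FCFS) sojourn time $T_x$ of a job of size $x$ satisfies
\begin{equation}\label{eq:main}
E[T_x]\asymp\int_0^\infty\Big[P\big(C(t)<x\big)+E\Big(1-\frac{C(t)}{A(t)}\Big)^{+}\Big]dt .
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. For the stationary workload $X$ we prove that
\begin{equation}\label{eq:main2}
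\frac1{14}\int_0^\infty E\big(A(t)-C(t)\big)^+\frac{dt}{t}\;\le\;E[X]\;\le\;2\int_0^\infty E\big(A(t)-C(t)\big)^+\frac{dt}{t}.
\end{equation}
Only finite means are assumed, so the capacity may be long-range dependent. For the $M/M/(M/M)$ system we also find where the truth lies in (\ref{eq:old}). If $n_s$ is the number of servers, which is Poisson with mean $\rho_s$, then
\[
E[n_c]\asymp\frac{\rho_c+(\mu_c/\mu_s)\,E[Y(Y+1)]}{\rho_s-\rho_c},\qquad Y=(\rho_c-n_s)^+ .
\]

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:prop} proves two properties of the server process. We use them to study the workload in Section~\ref{sec:work} and the sojourn time in Section~\ref{sec:soj}. Section~\ref{sec:mmmm} treats the $M/M/(M/M)$ system, Section~\ref{sec:example} works out a heavy-tailed example, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

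Stability conditions for P2P queuing systems were given in \cite{iptps,source}. The work closest to ours is that of Zhang et al.\ \cite{zhang}. They obtain the two sides of (\ref{eq:old}) from two extreme regimes of the service rate, propose a convex combination of them as an approximation, and test it by simulation. Perel and Yechiali \cite{perel} use generating functions to solve a related model with a bounded number of servers.

Queues with Markov-modulated rates can be solved numerically by matrix methods \cite{gautam}. For finite modulating chains there are also explicit bounds that are tight in heavy traffic \cite{falin,grosof}. They come from identities of the same kind as (\ref{eq:ident}) below, and their accuracy at a given load depends on the chain.

The $M/G/\infty$ process has been studied more often as the input of a queue than as its capacity, through tail asymptotics and scaling limits \cite{parulekar,tsoukatos,mikosch}. The idea of approximating a queue from the marginal laws of its input at many time scales appears in \cite{ribeiro}. Bounds on the mean workload under fractional Brownian input are given in \cite{bisewski}. We know of no earlier estimate for the P2P model that is within an absolute factor for all parameters, even in the exponential case.

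If $A-C$ had stationary independent increments, the integral in (\ref{eq:main2}) would equal $E[X]$. This is the formula of Kac and Spitzer \cite{kac,spitzer}. Formulas of this type have been applied formally to dependent increments \cite{mukeru}. Their proofs permute the increments, which is not possible here, because a server links all the times at which it is present. Our upper bounds start from an idea used by Ivanovs \cite{ivanovs} for L\'evy processes, which is to reverse the path at its last passage time. In a P2P system this reversal does not preserve the law, but we show that the error has a favorable sign. Our lower bounds combine the rearrangement inequality of Riesz with Khintchine's inequality.

\section{Queuing Model for Peer-to-Peer Systems}\label{sec:model}

We use the model and the extended Kendall notation of \cite{iptps,source}. The main symbols are collected in Table~\ref{tab:not}.

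\begin{table}[!htp]
\caption{Key Notation}\label{tab:not}\centering
\begin{tabular}{l|l}\hline
\textbf{Notation} & \textbf{Definition}\\ \hline
$\lambda_c$, $\lambda_s$ & arrival rates of jobs and of servers\\
$B$, $L$ & job size and server lifetime, with means $1/\mu_c$ and $1/\mu_s$\\
$\rho_c=\lambda_c/\mu_c$, $\rho_s=\lambda_s/\mu_s$ & offered load and mean number of servers\\
$\delta=\rho_s-\rho_c$ & spare capacity\\
$n_c$, $n_s$ & numbers of jobs and of servers present\\ \hline
$A(H)$ & work arriving during the set of times $H$\\
$C(H)=\int_H n_s(u)\,du$ & capacity offered during $H$\\
$S(H)=A(H)-C(H)$ & net input during $H$\\
$X$ & stationary workload\\
$W$, $T_x$ & FCFS waiting time, and sojourn time of a job of size $x$\\ \hline
\end{tabular}
\end{table}

An $M/G/(M/G)$ system is defined by the following assumptions, which hold throughout.
\begin{enumerate}
\item Jobs and servers arrive in Poisson streams. Sizes and lifetimes are positive i.i.d.\ sequences with finite means. The two streams and the two sequences are independent.
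\item Each server has unit capacity, and capacity is pooled: whenever there is work, it is processed at rate $n_s$.
\item The system is stable, that is, $0<\rho_c<\rho_s$.
\end{enumerate}

The interval during which a server is present is its \emph{session}. Jobs and sessions are defined on the whole time axis, and the law of each family is invariant under shifts and reflections of time. We write $|H|$ for Lebesgue measure, and $A(t),C(t),S(t)$ for the values on $[0,t]$.

The variable $C(t)$ is the sum of the overlaps of the sessions with $[0,t]$. It is therefore compound Poisson. Its jump measure $\nu_t$ lives on $(0,t]$ and is given by
\begin{equation}\label{eq:nu}
\nu_t\big((z,t]\big)=\lambda_sE[\,L+t-2z;\ L>z\,],\qquad 0\le z<t .
\end{equation}

By the ergodic theorem $S(t)/t\to-\delta$. The stationary workload at time $0$ is finite and equals \cite{loynes}
\[
X=\sup_{t\ge0}S([-t,0]),\qquad\text{which has the same law as}\qquad X'=\sup_{t\ge0}S(t).
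\]
Since jobs arrive in a Poisson stream, a typical job can be represented by a job added at time $0$. Under FCFS this gives
\begin{equation}\label{eq:WT}
\{W>u\}=\{C(u)<X\},\qquad \{T_x>u\}=\{C(u)<X+x\}.
\end{equation}

Let $h(a,c)=(1-c/a)^+$ for $a>0$, and $h(0,c)=0$. This function is convex in $c$. We put
\[
F(t)=E[S(t)^+],\qquad g(t)=E[h(A(t),C(t))],
\]
\[
\Phi=\int_0^\infty F(t)\frac{dt}{t},\qquad \Psi=\int_0^\infty g(t)\,dt,\qquad \gamma(x)=\int_0^\infty P(C(t)<x)\,dt .
\]
Inequalities involving these quantities hold in $[0,\infty]$.

\section{Two Properties of the Server Process}\label{sec:prop}

The first property compares the last time at which the net input is above a line with the total time that it spends there. We need Harris's inequality \cite{harris}: two nondecreasing functions of finitely many independent bits have nonnegative covariance.

\begin{lemma}[\textbf{Last overload time}]\label{lem:last}
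For $y\ge0$ let $\sigma_y=\sup\{t\ge0:S(t)>yt\}$, with $\sup\emptyset=0$. Then
\[
E[\sigma_y]\le2\int_0^\infty P(S(t)>yt)\,dt .
\]
\end{lemma}

\begin{IEEEproof}
Let $\sigma$ be the largest point $t$ of the grid $2^{-n}\mathbb N$ with $S(t)>yt$, or $0$ if there is none. Fix a grid point $v>0$, and put
\[
\mathcal E=\{\sigma=v\},\qquad \Theta=\big|\{t\in(0,v):S(t)\ge tS(v)/v\}\big| .
\]
Thus $\Theta$ is the time that the path spends on or above its chord. We claim that
\begin{equation}\label{eq:claim}
E[\Theta;\mathcal E]\ge \tfrac v2P(\mathcal E).
\end{equation}

Split the system into three independent parts. The first part, $\eta$, consists of the jobs and sessions contained in $(0,v)$. The second consists of the sessions that contain exactly one of the points $0$ and $v$. The third is everything else, and it contributes a linear function to $S$ on $[0,v]$.

The second part is a finite Poisson process, and its intensity is invariant under reflection about $v/2$. It can therefore be generated from a Poisson family of pairs $(z_i,e_i)$, with $0<z_i<v$ and $e_i>0$, and independent fair bits $\xi_i$. Session $i$ is
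\[
[-e_i,z_i]\ \text{ if }\xi_i=0,\qquad [v-z_i,v+e_i]\ \text{ if }\xi_i=1 .
\]
Change one bit from $0$ to $1$. For $t\le v$, the contribution of the session to $C(t)$ changes from $\min(t,z_i)$ to $(t-v+z_i)^+$. So $S(v)$ stays the same and $S(t)$ does not decrease for $t<v$. For $t>v$, $S(t)$ does not increase. The event $\mathcal E$ says that $S(v)>yv$ and that $S(t)\le yt$ at all later grid points. Hence both $\Theta$ and $\one_{\mathcal E}$ are nondecreasing in $\xi$. If $E_\xi$ denotes the average over the bits alone, Harris's inequality gives
\begin{equation}\label{eq:harris}
E_\xi[\Theta\one_{\mathcal E}]\ge E_\xi[\Theta]\,E_\xi[\one_{\mathcal E}].
\end{equation}

Let $\eta'$ be the mirror image of $\eta$ about $v/2$. It has the same law as $\eta$. Replacing $\eta$ by $\eta'$ does not change $S(t)$ for $t\ge v$, so it does not change $\one_{\mathcal E}$. Replacing $(\xi,\eta)$ by $(1-\xi,\eta')$ turns $S(t)$ into $S(v)-S(v-t)$ for almost every $t\in(0,v)$, which exchanges the two sides of the chord. Therefore $\Theta(\xi,\eta)+\Theta(1-\xi,\eta')\ge v$, and so
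\[
E_\xi[\Theta(\xi,\eta)]+E_\xi[\Theta(\xi,\eta')]\ge v .
\]
Adding (\ref{eq:harris}) for $\eta$ and for $\eta'$ and taking expectations proves (\ref{eq:claim}).

On $\mathcal E$, every time counted by $\Theta$ satisfies $S(t)>yt$. Summing (\ref{eq:claim}) over $v$ gives $E|\{t:S(t)>yt\}|\ge E[\sigma]/2$. Since $S$ is right-continuous, $\sigma$ increases to $\sigma_y$ as $n\to\infty$.
\end{IEEEproof}

The second property says that, among sets of times of a given measure, an interval has the most variable capacity. We write $U\le_{cx}U'$ if $E\varphi(U)\le E\varphi(U')$ for all convex $\varphi$.

\begin{lemma}[\textbf{Rearrangement}]\label{lem:cx}
If $H$ is a finite union of bounded intervals, then $C(H)\le_{cx}C(|H|)$. Also $\theta C(t)\le_{cx}C(\theta t)$ for rational $\theta\in[0,1]$.
\end{lemma}

\begin{IEEEproof}
For a set $U$ of finite measure, let $U^*$ be the interval of length $|U|$ centered at $0$. The inequality of Riesz \cite[Ch.~3]{liebloss} states that $\iint\one_{U_1}(u)\one_{U_2}(s)\one_{U_3}(s-u)\,ds\,du$ does not decrease when all three sets $U_i$ are replaced by $U_i^*$.

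Fix a lifetime $\ell$. Let $f(u)=|H\cap[u-\ell/2,u+\ell/2]|$, and define $f_0$ in the same way from $H^*$. For $z\ge0$ and $U=\{f>z\}$,
\[
\int(f-z)^+=\int_Uf-z|U|\le\int_{U^*}f_0-z|U^*|\le\int(f_0-z)^+ .
\]
At $z=0$ both ends equal $\ell|H|$. Integrate over the law of $L$ and multiply by $\lambda_s$. The jump measures $\nu$ of $C(H)$ and $\nu^*$ of $C(H^*)$ then satisfy $\int(s-z)^+\nu(ds)\le\int(s-z)^+\nu^*(ds)$, with equality at $z=0$.

Both measures are finite, and we can make their masses equal by adding jumps of size zero. The two jump laws are then ordered by $\le_{cx}$. This order is preserved by independent sums and by mixtures, which proves the first claim.

For the second claim let $\theta=k/n$ and cut $[0,t]$ into $n$ equal parts. Then $\theta C(t)$ is the average of $C(H)$ over all unions $H$ of $k$ parts. Apply Jensen's inequality and the first claim.
\end{IEEEproof}

\section{Study of Average Workload}\label{sec:work}

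\begin{theorem}[\textbf{Workload of $M/G/(M/G)$ systems}]\label{thm:work}
In every stable $M/G/(M/G)$ system,
\[
\Phi/14\le E[X]\le2\Phi .
\]
\end{theorem}

If job sizes are exponential, then $E[n_c]=\mu_cE[X]$ under every work-conserving discipline that does not look at the sizes. By Little's law the mean sojourn time is $E[X]/\rho_c$. Theorem~\ref{thm:work} thus determines it within a factor $28$ in every stable $M/M/(M/G)$ system.

The upper bound follows directly from Lemma~\ref{lem:last}. If $0\le y<S(t)/t$, then $\sigma_y\ge t$. Hence $S(t)\le\int_0^\infty\sigma_y\,dy$ for every $t$, and
\[
E[X]=E[X']\le2\int_0^\infty\!\!\int_0^\infty P(S(t)>yt)\,dy\,dt=2\Phi .
\]

For the lower bound we must show that the contributions of different time scales add up. We need two lemmas, which are used again in the next section.

\begin{lemma}[\textbf{Random subsets}]\label{lem:half}
Let $y_1,\dots,y_n$ be real numbers with a positive sum, and let $\mathcal B$ be uniform among all subsets of $\{1,\dots,n\}$. Then
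\[
\frac1n\sum_{i=1}^ny_i^+\le\sqrt{\frac8n}\;E\Big(\sum_{i\in\mathcal B}y_i\Big)^+ .
\]
\end{lemma}

\begin{IEEEproof}
Write $\sum_{i\in\mathcal B}y_i=(s+Z)/2$, where $s=\sum y_i$ and $Z=\sum\varepsilon_iy_i$ with independent fair signs $\varepsilon_i$. Since $Z$ is symmetric,
\begin{equation}\label{eq:sym}
E(s+Z)^+=\tfrac12\big(s+E|s+Z|\big)\ge\tfrac12\big(s+E|Z|\big).
\end{equation}
Khintchine's inequality with Szarek's constant \cite{szarek} states that $E|Z|\ge(\sum y_i^2/2)^{1/2}$, and this is at least $\sum|y_i|/\sqrt{2n}$. As $s>0$ and $s+\sum|y_i|=2\sum y_i^+$, we get $E(s+Z)^+\ge\sum y_i^+/\sqrt{2n}$.
\end{IEEEproof}

Fix an integer $K\ge2$. For $t>0$, let $I_0$ be a half-open interval of length $t$, placed independently of the system so that the origin is a uniform point of it. Let $I_{k+1}$ be the one of the $K$ equal parts of $I_k$ that contains the origin. Then $|I_k|=t_k=tK^{-k}$, and the origin is uniform in each $I_k$.

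Let $\chi(I)$ be a nonnegative function of $|I|$, $A(I)$ and $C(I)$ that is positive exactly when $S(I)>0$. With $J_1,\dots,J_n$ denoting the $n$ equal parts of $[0,t)$, define
\[
\phi(t)=E[\chi([0,t))],\qquad \Sigma(R)=\int_0^R\phi(t)\frac{dt}t,\qquad e_n(t)=E\Big[\frac1n\sum_{i=1}^n\chi(J_i);\ S(t)>0\Big].
\]

\begin{lemma}[\textbf{Adding the time scales}]\label{lem:scales}
Suppose that $\Sigma(R)<\infty$ and $\int_0^Re_n(t)\,dt/t\le c\,n^{-1/2}\Sigma(R)$ for all finite $R$ and all $n$. Suppose also that for every $t$ there are events $G_k$ such that
\[
E[\chi(I_k);G_k]\ge\kappa\,\phi(t_k)\ \text{ for all }k,\qquad E\Big[\sup_k\chi(I_k)\one_{G_k}\Big]\le\Gamma .
\]
If $\kappa>c/(\sqrt K-1)$, then
\[
\Big(\kappa-\frac{c}{\sqrt K-1}\Big)\Sigma(\infty)\le\Gamma\ln K .
\]
\end{lemma}

\begin{IEEEproof}
On every sample path,
\[
\sum_{k\ge0}\chi(I_k)\one_{G_k}\le\sup_k\chi(I_k)\one_{G_k}+\sum_{k\ge0}\sum_{j\ge1}\chi(I_{k+j})\one\{S(I_k)>0\}.
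\]
Indeed, the supremum covers the first $k$ with $S(I_k)>0$, and the double sum covers all later terms. The interval $I_{k+j}$ is a uniformly chosen one of the $K^j$ equal parts of $I_k$. By stationarity, the term $(k,j)$ therefore has mean $e_{K^j}(t_k)$. Take expectations and integrate over $t\in(R/K,R]$ with respect to $dt/t$. This gives
\[
\kappa\Sigma(R)\le\Gamma\ln K+c\,\Sigma(R)\sum_{j\ge1}K^{-j/2}.
\]
Rearrange and let $R\to\infty$.
\end{IEEEproof}

To finish the proof of Theorem~\ref{thm:work}, take $\chi(I)=S(I)^+$ and let $G_k$ be the sure event. Then $\phi=F$, $\kappa=1$ and $\Sigma(R)\le\rho_cR$. Every interval $I$ that contains the origin satisfies $S(I)\le X+X'$, so we may take $\Gamma=2E[X]$.

Let $\mathcal B$ be independent of the system, and put $H=\bigcup_{i\in\mathcal B}J_i$ and $\theta=\#\mathcal B/n$. Given $\mathcal B$, the variable $A(H)$ has the law of $A(\theta t)$ and is independent of $C(H)$. Lemma~\ref{lem:half} with $y_i=S(J_i)$, followed by Lemma~\ref{lem:cx}, gives
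\[
e_n(t)\le\sqrt{8/n}\;E[S(H)^+]\le\sqrt{8/n}\;E[F(\theta t)] .
\]
Since $\int_0^RF(\theta t)\,dt/t\le\Sigma(R)$, Lemma~\ref{lem:scales} applies with $c=\sqrt8$. For $K=100$ it yields
\[
E[X]\ge\frac{1-\sqrt8/9}{2\ln100}\,\Phi\ge\frac{\Phi}{14}.
\]
This proves Theorem~\ref{thm:work}.

\section{Study of Sojourn Time}\label{sec:soj}

For general job sizes, Little's law no longer converts the workload into the sojourn time. The time needed to clear a backlog depends on the number of servers, and that number is correlated with the backlog. We therefore estimate the waiting time directly. The next theorem is the precise form of (\ref{eq:main}).

\begin{theorem}[\textbf{Sojourn time of $M/G/(M/G)$ systems}]\label{thm:soj}
In every stable $M/G/(M/G)$ system under FCFS,
\begin{equation}\label{eq:W}
\Psi/216\le E[W]\le16\,\Psi ,
\end{equation}
and for every $x>0$,
\begin{equation}\label{eq:T}
\frac{\gamma(x)+\Psi}{217}\le E[T_x]\le2\gamma(x)+32\,\Psi .
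\end{equation}
\end{theorem}

The term $\gamma(x)$ is the mean time that the job would need in an empty system, and $\Psi$ accounts for the other jobs. Averaging over $x$ gives the same bounds for the overall mean sojourn time, with $E[\gamma(B)]$ in place of $\gamma(x)$.

We first deduce (\ref{eq:T}) from (\ref{eq:W}). By (\ref{eq:WT}), $E[T_x]\ge E[W]$ and $E[T_x]\ge\gamma(x)$, which gives the lower bound. If $C(u)<X+x$, then $C(u/2)<X$ or $C([u/2,u])<x$. Integrating over $u$ gives $E[T_x]\le2E[W]+2\gamma(x)$, and hence the upper bound.

To prove (\ref{eq:W}), note that $W>u$ exactly when $A([-s,0])>C([-s,u])$ for some $s\ge0$. Reflect the sessions about $u/2$. Reflecting the jobs about $0$ gives the first identity below, and reflecting them about $u/2$ gives the second:
\begin{equation}\label{eq:rep}
P(W>u)=P\big(A(s)>C(s+u)\text{ for some }s\ge0\big)=P\big(X'>A(u)\big).
\end{equation}
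In the second we used that $S(t)>A(u)$ is possible only for $t>u$.

\subsection{Upper bound}

For $\theta\in(0,1]$ let $\sigma^{\theta}=\sup\{t:A(\theta t)>C(t)\}$. Suppose that $A(s)>C(s+u)$. Then $\sigma^\theta\ge s+u$ for all $\theta\ge s/(s+u)$, so $u\le\int_0^1\sigma^\theta d\theta$. The process $t\mapsto A(\theta t)$ is the input of a stable system with job rate $\theta\lambda_c$. By (\ref{eq:rep}) and Lemma~\ref{lem:last} with $y=0$,
\[
E[W]\le2\int_0^\infty\psi(t)\,dt,\qquad \psi(t)=\int_0^1P\big(A(\theta t)>C(t)\big)\,d\theta .
\]
It remains to show that $\psi(t)\le4g(t/2)$.

Condition on $C(t)=c$ and on the unordered sizes $b_i$ of the jobs in $[0,t]$. Their arrival times are then independent and uniform. Let $a=\sum b_i$ and $b=\max b_i$. Only the case $a>c$ contributes to $\psi(t)$.

Put $Z(s)=A([0,(1-s)t))$ and $\zeta=\inf\{s:Z(s)\le c\}$. Then $\zeta<1$, and $\zeta$ is the measure of the set of $\theta\in[0,1]$ with $A(\theta t)>c$. The process $Z(s)/(1-s)$, $0\le s<1$, is a nonnegative martingale, and $Z(\zeta)\ge(c-b)^+$. Optional stopping and Jensen's inequality give $a\ge(c-b)^+/(1-E\zeta)$. Hence
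\[
E\zeta\le\frac{a-c+b}{a}.
\]
On the other hand, $2A(t/2)-c=a-c+\sum\varepsilon_ib_i$ with independent fair signs, and $E|\sum\varepsilon_ib_i|\ge b$. Since $A(t/2)\le a$, inequality (\ref{eq:sym}) gives
\[
E\,h\big(A(t/2),c/2\big)\ge\frac{E(2A(t/2)-c)^+}{2a}\ge\frac{a-c+b}{4a}.
\]
Removing the conditioning and using Lemma~\ref{lem:cx}, we obtain
\[
\psi(t)\le4E\,h\big(A(t/2),C(t)/2\big)\le4g(t/2).
\]
Thus $E[W]\le16\Psi$.

\subsection{Lower bound}

We apply Lemma~\ref{lem:scales} to $\chi(I)=|I|\,h(A(I),C(I))$. Now $\phi(t)=tg(t)$, so $\Sigma(R)\le R$ and $\Sigma(\infty)=\Psi$.

\emph{1) The events $G_k$.} For an interval $I$ put $\bar a=A(I)/|I|$. Call $p\in I$ \emph{good} if $A(J)\le4\bar a|J|$ for every interval $J\subset I$ that has $p$ as an endpoint. The one-sided maximal inequality \cite{riesz} states that, for a finite measure $\nu$ on the line, the set of $p$ with $\nu([p,p+u])>zu$ for some $u>0$ has length at most $\nu(\mathbb R)/z$. Applying it in both directions shows that at least half of $I$ is good. Let $G_k$ be the event that the origin is good in $I_k$. The position of the origin in $I_k$ is uniform and, by stationarity, independent of the system as seen from the left end of $I_k$. So we may take $\kappa=1/2$.

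\emph{2) The constant $\Gamma$.} Let $W_+=|\{u\ge0:A(u)<X'\}|$, and define $W_-$ in the same way from the reflected system. By (\ref{eq:rep}), both have mean $E[W]$.

Suppose that the origin is good in $I$ and that $\bar a>0$. Let $I^+$ and $I^-$ be the parts of $I$ to its right and left. We have $S(I^+)\le A(I^+)\le4\bar a|I^+|$. Hence every $u$ with $0\le u<S(I^+)/(4\bar a)$ lies in $I^+$ and satisfies
\[
A(u)\le4\bar au<S(I^+)\le X' .
\]
This shows that $S(I^+)\le4\bar aW_+$, and likewise $S(I^-)\le4\bar aW_-$. Therefore $\chi(I)=S(I)^+/\bar a\le4(W_++W_-)$, and we may take $\Gamma=8E[W]$.

\emph{3) The terms $e_n(t)$.} Work on the event $S(t)>0$. Put
\[
a_i=A(J_i),\qquad \hat a=A(t)/n,\qquad y_i=S(J_i),\qquad y_i'=a_i-C(t)/n .
\]
Since $y_i^+\le a_i$, we have, with $0/0=0$,
\[
\frac{y_i^+}{a_i}\le\frac{y_i^++(\hat a-a_i)^+}{\hat a}.
\]
Since $\hat a>C(t)/n$, we also have $\sum(\hat a-a_i)^+=\sum(a_i-\hat a)^+\le\sum(y_i')^+$. Consequently
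\[
\frac1n\sum_i\chi(J_i)=\frac t{n^2}\sum_i\frac{y_i^+}{a_i}\le\frac{t}{A(t)}\cdot\frac1n\sum_i\big(y_i^++(y_i')^+\big).
\]
Both sequences $(y_i)$ and $(y_i')$ have sum $S(t)>0$, so Lemma~\ref{lem:half} applies to each. Let $H$ and $\theta$ be as in Section~\ref{sec:work}. Using $A(t)\ge A(H)$, and then both parts of Lemma~\ref{lem:cx}, we get
\[
e_n(t)\le t\sqrt{8/n}\;E\big[h(A(H),C(H))+h(A(H),\theta C(t))\big]\le2t\sqrt{8/n}\;E[g(\theta t)] .
\]
Now $g(0)=0$, and $\int_0^Rg(\theta t)\,dt\le\Sigma(R)/\theta$ for $\theta>0$. Also
\[
E[1/\theta;\ \theta>0]\le2n\,E[1/(1+\#\mathcal B)]\le4 .
\]
So we may take $c=8\sqrt8$.

With $K=301^2$, Lemma~\ref{lem:scales} gives
\[
E[W]\ge\frac{1/2-8\sqrt8/300}{16\ln301}\,\Psi\ge\frac{\Psi}{216}.
\]
This completes the proof of Theorem~\ref{thm:soj}.

\section{Study of Average Queue Length in $M/M/(M/M)$ Systems}\label{sec:mmmm}

When both distributions are exponential, the integral can be replaced by a finite sum over the Poisson distribution.

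\begin{theorem}[\textbf{Queue length of $M/M/(M/M)$ systems}]\label{thm:mmmm}
Let $Y=(\rho_c-n_s)^+$ and $V=E[Y(Y+1)]$. There is an absolute constant $c_0$ such that every stable $M/M/(M/M)$ system satisfies
\[
\frac{\rho_c+\frac12(\mu_c/\mu_s)V}{\rho_s-\rho_c}\le E[n_c]\le c_0\,\frac{\rho_c+(\mu_c/\mu_s)V}{\rho_s-\rho_c}.
\]
\end{theorem}

The proof shows that the upper bound in (\ref{eq:old}) has the right order whenever $\delta^2<8\rho_s$. In the other direction, the Poisson tail bound $P(n_s\le\rho_s-z)\le e^{-z^2/(2\rho_s)}$ gives $V\le3\rho_se^{-\delta^2/(2\rho_s)}$. So at loads $\rho_c\ge\rho_s/2$, a spare capacity of $\sqrt{2\rho_s\ln(1+\mu_c/\mu_s)}$ brings the system within an absolute factor of a static one.

In the proof we choose the time unit so that $\mu_s=1$. We write $a=\rho_c$, $m=\rho_s$, $r=\mu_c$, $N=n_s$ and $\pi_n=P(N=n)$. The sign $\lesssim$ hides an absolute constant.

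\subsection{Balance equations and lower bound}

The fourth central moment of $S(t)$ is $O(t^2)$ for large $t$, so $F(t)=O(1/t)$. By Theorem~\ref{thm:work}, $E[n_c]$ is finite. Put
\[
q(n)=E[n_c\mid N=n],\qquad \beta_j(n)=P(n_c>j\mid N=n).
\]
The variable $n_c$ is the supremum over $t$ of the number of arrivals minus the number of potential completions in $[-t,0]$. The server process is reversible, and starting it from $n+1$ instead of $n$ only adds a server. Hence $q$ and all $\beta_j$ are nonincreasing.

Equating the flows into and out of the set $\{N\le k,\ n_c>j\}$ gives
\begin{equation}\label{eq:cut}
aP(N\le k,n_c=j)-E[N;N\le k,n_c=j+1]=\frac{m\pi_k}{r}\big(\beta_j(k)-\beta_j(k+1)\big)\ge0 .
\end{equation}
Summing over $j$ with weights $1$ and with weights $j+1$ yields
\begin{align}
d_k&:=E[a-N\beta_0(N);N\le k]=\frac{m\pi_k}{r}\big(q(k)-q(k+1)\big)\ge0,\label{eq:dk}\\
E[q(N)(N-a);N\le k]&\le aP(N\le k).\label{eq:trunc}
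\end{align}
Letting $k\to\infty$ in (\ref{eq:cut}) before summing gives $E[N\beta_0(N)]=a$ and $E[q(N)(N-a)]=a$. By the Poisson identity $E[Nf(N)]=mE[f(N+1)]$, it follows that
\begin{equation}\label{eq:ident}
\delta E[n_c]=a+mE[q(N)-q(N+1)]=a+r\sum_{k\ge0}d_k .
\end{equation}
For $k\le a$ we have $d_k\ge E[Y;N\le k]$. Hence $\sum d_k\ge E[Y(\lfloor a\rfloor+1-N)]\ge V/2$, which proves the lower bound.

\subsection{Upper bound when $\delta^2<8m$}

We have $d_k=E[N\beta_0(N)-a;N>k]$. Since $\beta_0$ is nonincreasing and $mE[\beta_0(N+1)]=a$,
\[
\sum_kd_k=mE[(N+1)\beta_0(N+1)]-am\le(m+1)a-am=a .
\]
With (\ref{eq:ident}) this recovers the known bound $\delta E[n_c]\le a+ra$. It remains to see that $a\lesssim V$. We have $V\ge ae^{-m}$, which suffices for bounded $m$. We also have $V\ge mP(N\le m-4\sqrt m)$, which suffices for large $m$ by the central limit theorem.

\subsection{Upper bound when $\delta^2\ge8m$}

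Put
\[
w=m/\delta,\qquad k=\lceil a+3w\rceil,\qquad D=(k-N)^+,\qquad p=P(N\le k).
\]
Then $1\le w\le\delta/8$ and $k\le a+4w\le m-\delta/2$. Chebyshev's inequality gives $p\le P(N\le m-\delta/2)\le4w/\delta$. For $n\le k$ we have $\pi_{n-1}/\pi_n=n/m\le1-1/(2w)$. Comparison with a geometric distribution therefore gives
\begin{equation}\label{eq:geo}
p\le2w\pi_k,\qquad E[D]\le2wp,\qquad E[D^2]\lesssim w^2p,\qquad E[D^3]\lesssim w^3p .
\end{equation}

\emph{1) Reduction to states with few servers.} Let $R=E[(q(N)-q(k))D]$. The function $f(n)=1/(\max(n,k)-a)$ is a nonnegative combination of indicators $\one\{n\le k'\}$, and $(N-a)f(N)=1-D/(k-a)$. So (\ref{eq:trunc}) implies
\[
E[n_c]\le aE[f(N)]+\frac{E[q(N)D]}{3w},\qquad\text{where}\quad E[f(N)]\le\frac2\delta+\frac1{3w}\cdot\frac{4w}{\delta}.
\]
At the level $k$ itself, (\ref{eq:trunc}) gives $3wp\,q(k)\le ap+E[q(N)D]$. Also $E[q(N)D]\le2wp\,q(k)+R$. Together these give $E[q(N)D]\le2ap+3R$, and thus
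\begin{equation}\label{eq:red}
E[n_c]\le6a/\delta+R/w .
\end{equation}

\emph{2) Estimate of $R$.} Start the server process from $n<k$, write $E_n$ for the corresponding mean, and let $\tau$ be the hitting time of $k$. We have $q(n)=rE_n[X']$. By the strong Markov property, $q(n)-q(k)\le rE_n[\sup_{t\le\tau}S(t)]$. For any $c>0$,
\[
S(t)\le A(t)-(a+c)t+\int_0^t(Y(u)+c)\,du ,
\]
and $E\sup_t(A(t)-(a+c)t)=a/(rc)$ by the Pollaczek--Khinchine formula. Hence
\begin{equation}\label{eq:hit}
q(n)-q(k)\le\frac ac+rE_n\int_0^\tau(Y(u)+c)\,du .
\end{equation}
If $a<1/2$ we use a different bound. The work that arrives before $\tau$ while $N=0$ has mean $E_n\int_0^\tau Y(u)\,du$. At all other times the capacity is at least $1$, so those times contribute at most $a/(r(1-a))$ to the mean supremum. Hence
\begin{equation}\label{eq:hit2}
q(n)-q(k)\le2a+rE_n\int_0^\tau Y(u)\,du .
\end{equation}

At a state $n<k$, the drift of $D^2+4wD$ is $-(m-n)(2D+4w)+m+n\le-\delta D$. So $E_n\int_0^\tau D(u)\,du$ is at most the initial value of $(D^2+4wD)/\delta$. By reversibility, the operator that maps $f$ to $E_n\int_0^\tau f(N(u))\,du$ is self-adjoint on $\{0,\dots,k-1\}$ with respect to $\pi$. Multiply (\ref{eq:hit}) by $\pi_n(k-n)$, sum over $n<k$, and take $c=p\delta$. This gives
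\[
R\le\frac{2wa}{\delta}+\frac r\delta E\big[(Y+p\delta)(D^2+4wD)\big].
\]
With (\ref{eq:geo}) and (\ref{eq:red}) we obtain
\begin{equation}\label{eq:two}
\delta E[n_c]\lesssim a+r(V_1+V_2),\qquad V_1=\frac{E[Y(D^2+4wD)]}{w},\qquad V_2=wp^2\delta .
\end{equation}
If $a<1/2$, then $w<2$ because $m\ge8$, and so $p\le8/\delta$. In that case (\ref{eq:hit2}) gives (\ref{eq:two}) without the term $V_2$.

\emph{3) Comparison with $V$.} Suppose first that $a\ge m/2$. Since $Y\le D$ and $p\delta\le4w$, we have $V_1+V_2\lesssim w^2p$. For $a-2w\le n\le k$ we have $n\ge3m/8$ and $m-n\le5\delta/4$, so $\pi_n/\pi_{n-1}\le1+4/w$. This range has length at most $6w$, so $\pi_n\gtrsim\pi_k$ throughout it. The interval $[a-2w,a-w]$ contains at least $w/2$ integers. Therefore $V\ge w^2P(Y\ge w)\gtrsim w^3\pi_k\gtrsim w^2p$.

Suppose next that $a<m/2$. Then $w<2$ and $D\le Y+8$, so $V_1\lesssim E[Y]+E[Y^3]$. Since $\pi_{n-1}\le\pi_n/2$ for $n\le a$, we have $E[Y^3]\lesssim E[Y]+P(Y\ge1)\lesssim V$. The term $V_2$ is needed only if $a\ge1/2$. In that case let $j=\lfloor a-1/2\rfloor$. Then $V\ge\pi_j/2$ and $k-j\le10$, so $p\le4\pi_k\le8m^{10}V$. Also $k\le3m/4$, so $p\le e^{-m/32}$. Hence $V_2\le16m^{11}e^{-m/32}V\lesssim V$.

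In all cases $\delta E[n_c]\lesssim a+rV$, and Theorem~\ref{thm:mmmm} is proved.

\section{An Example with Heavy-Tailed Lifetimes}\label{sec:example}

We now apply Theorem~\ref{thm:work} to lifetimes of infinite variance. In this section the constants hidden in $\asymp$ and $\lesssim$ depend only on $\alpha$.

\begin{corollary}[\textbf{Pareto lifetimes}]\label{cor:pareto}
Let $P(L>t)=(1+t)^{-\alpha}$ with $1<\alpha<2$. There is $\epsilon_\alpha>0$ such that, if $\rho_s\ge1$ and $0<\delta\le\epsilon_\alpha\sqrt{\rho_s}$, then
\[
E[X]\asymp\frac{\lambda_cE[B^2]}{\delta}+\Big(\frac{\rho_s}{\max(\delta,\delta^{3-\alpha})}\Big)^{1/(\alpha-1)} .
\]
\end{corollary}

For $\alpha=3/2$ the second term is $\rho_s^2/\delta^2$ when the spare capacity is below one server, and $\rho_s^2/\delta^3$ when it is above. The two regimes correspond to the stable and the fractional Brownian scaling limits of the $M/G/\infty$ process \cite{mikosch}.

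\begin{IEEEproof}
Put $Z(t)=\rho_st-C(t)$ and $s(t)=\min\{(\rho_st^{3-\alpha})^{1/2},(\rho_st)^{1/\alpha}\}$. Both exponents of $t$ lie in $(0,1)$. Let $t_*>0$ solve $s(t_*)=\delta t_*$. Then $s(t_*)$ is the second term in the statement.

By (\ref{eq:nu}), $\nu_t((z,t])\lesssim\rho_stz^{-\alpha}$. So for $\theta>0$,
\[
\ln E[e^{\theta Z(t)}]=\int_0^t\theta(1-e^{-\theta z})\,\nu_t((z,t])\,dz\lesssim\min\{\rho_st^{3-\alpha}\theta^2,\ \rho_st\theta^\alpha\}.
\]
The choice $\theta=1/s(t)$ gives $E(Z(t)-\delta t/2)^+\lesssim s(t)e^{-\delta t/(2s(t))}$. The integral of the right side with respect to $dt/t$ is $\lesssim s(t_*)$. Now write
\[
S(t)=[Z(t)-\delta t/2]+[A(t)-(\rho_c+\delta/2)t].
\]
By the Kac--Spitzer and Pollaczek--Khinchine formulas, the second bracket contributes at most $\lambda_cE[B^2]/\delta$ to $\Phi$. The upper bound follows from Theorem~\ref{thm:work}.

For the lower bound, Jensen's inequality lets us replace either $C$ or $A$ by its mean. This gives $E[X]\ge\lambda_cE[B^2]/(2\delta)$, and $E[X]\ge E[Z(t)^+]-\delta t$ for every $t$.

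Let $t\ge1$ and $z_0=\min\{t,(\rho_st)^{1/\alpha}\}$. By (\ref{eq:nu}), $\nu_t$ has density $\asymp\rho_stz^{-\alpha-1}$ on $(1/2,t)$. The jumps of $C(t)$ in $(z_0/2,z_0)$ thus have total intensity $\asymp\rho_stz_0^{-\alpha}\ge1$. Their centered sum has variance $\asymp s(t)^2$ and fourth moment $\lesssim s(t)^4$. By H\"older's inequality its mean absolute value is $\gtrsim s(t)$. The other jumps are independent of these, so $E[Z(t)^+]\gtrsim s(t)$.

Taking $t=\epsilon t_*$ with a small $\epsilon$ that depends only on $\alpha$ gives $E[X]\gtrsim s(t_*)$. The requirement $t\ge1$ holds if $\epsilon_\alpha$ is small enough, because $t_*^{\alpha-1}=\rho_s/\max(\delta^2,\delta^\alpha)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have studied the delay in stable P2P queuing systems with independent Poisson arrivals of jobs and servers and with pooled capacity.

For $M/G/(M/G)$ systems, the mean workload and the mean FCFS sojourn time are determined, up to absolute factors, by the laws of the work and the capacity in a single window, integrated over the length of the window. This holds at all stable loads and for all job size and lifetime distributions with finite means.

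For $M/M/(M/M)$ systems, the cost of server dynamics is governed by the first two moments of the shortfall $(\rho_c-n_s)^+$.

We do not claim that our constants are the best possible. In particular, it remains open whether the factor $2$ in Theorem~\ref{thm:work} can be replaced by $1$.

\end{document}
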